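# Logical analysis of noisy numerical data: trading cut points for accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Logical analysis of data replaces numerical attributes by binary variables that compare them with cut points. For noisy data the goal is the smallest classification error attainable with $k$ cut points. We study how many cut points a polynomial time algorithm needs to come within a factor $1+\varepsilon$ of this error.

For $d\ge 2$ attributes and arbitrary Boolean functions, we show that $O(dk/\varepsilon^{1-1/d})$ cut points suffice. Deterministic methods that examine the attributes separately need $\Omega(k/\varepsilon)$. Assuming the Small-Set Expansion Hypothesis and P $\ne$ NP, our bound is optimal for every fixed $d\ge2$, up to a power of $\log(1/\varepsilon)$.

For positive functions $O(dk/\varepsilon)$ cut points suffice, and for $d\ge 3$ the exponent of $1/\varepsilon$ cannot be lowered unless P = NP. For Horn, quadratic and threshold functions, $d\ge2$ and small $\varepsilon$, the task is NP-hard however many cut points are allowed.

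*Keywords:* Data analysis; Binarization; Best-fit extensions; Monotonicity; Approximation algorithms; Computational complexity

## 1. Introduction

### 1.1. Binarization of noisy data

A numerical data set consists of positive and negative observations in $\mathbb R^d$. To explain it logically, one chooses *cut points* for the attributes, records on which side of each cut point an observation lies, and describes the labels by a Boolean function of these bits.

Boros, Hammer, Ibaraki and Kogan [3] measured the size of such an explanation by its number of cut points. They studied the minimization of this number for six classes of functions, under the requirement that every observation be classified correctly. For arbitrary Boolean functions, this error-free problem can be approximated within a factor $d$ by rounding a linear program [6,11]. That factor is optimal for the more general problem of stabbing boxes [8]. Exact algorithms for two attributes are given in [13,14].

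Real data contain errors, and an explanation that fits every observation may spend most of its cut points on them. The relevant benchmark is then the smallest error $e_k$ attainable with $k$ cut points. Boros, Ibaraki and Makino [4] studied error minimization for data that are already binary. Elomaa, Kujala and Rousu [9] argued that minimizing the error with a bounded number of cut points is the real goal of discretization, and approached it by rounding an integer program. Muthukrishnan and Suel [16] gave approximation algorithms for related array partitioning problems. In practice, cut points are usually chosen for each attribute separately, by quantiles or by an entropy criterion [7,10].

Attaining $e_k$ with $k$ cut points is NP-hard, so we ask how many additional cut points make it tractable to attain $(1+\varepsilon)e_k$. Quantiles achieve an excess error rate of $\varepsilon$ with $O(k/\varepsilon)$ cut points per attribute, without looking at the labels. For $d\ge2$ we know of no earlier guarantee that grows more slowly than $1/\varepsilon$. Under the complexity assumptions listed in Section 1.3, we find the optimal exponent of $1/\varepsilon$, or show that no guarantee is possible, for each of the six classes of [3] in every fixed dimension.

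### 1.2. An example

Consider the first two rows of Table 1. The cut points $2.5$ for $A$ and $2.5$ for $B$ give the error-free explanation $x_Ax_B\vee\bar x_A\bar x_B$. Every value of either attribute occurs once with each label. Hence no single cut point reduces the error, and neither attribute alone shows where to cut.

**Table 1.** A data set with two attributes $(A,B)$

| | Observations |
|---|---|
| Positive | (1,1), (2,2), (3,3), (4,4) |
| Negative | (1,3), (2,4), (3,1), (4,2) |
| Negative (mislabeled) | (1,2), (4,3) |

Now add the third row. An error-free binarization must cut both attributes between 1 and 2 and between 3 and 4, and these four cut points suffice. The smallest error-free binarization has doubled in size and contains neither original cut point. The original explanation still classifies eight of the ten observations correctly.

### 1.3. Outline of the paper

Table 2 summarizes the results. Each entry is the factor by which a polynomial time algorithm exceeds $k$ cut points in order to guarantee error at most $(1+\varepsilon)e_k$. Constants depending on $d$ are omitted. "Exact" means that $e_k$ itself is attained with $k$ cut points.

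**Table 2.** The price of accuracy in fixed dimension $d$, for small $\varepsilon$

| Class | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| All functions | exact | $\varepsilon^{-1/2}$ | $\varepsilon^{-(1-1/d)}$ |
| Positive | exact | exact | $\varepsilon^{-1}$ |
| Horn, quadratic, threshold | exact | no factor suffices | no factor suffices |
| Linear | exact | exact | exact |

The upper bounds are unconditional. The lower bounds assume P $\ne$ NP, and their data sets may contain repeated observations. The lower bound in the first row also assumes the Small-Set Expansion Hypothesis, and it matches the entry up to a power of $\log(1/\varepsilon)$. The lower bound in the second row matches the entry up to a factor $\varepsilon^{o(1)}$.

Section 2 contains the definitions. Section 3 shows that deterministic rules treating the attributes separately cannot improve on the order $1/\varepsilon$. Section 4 proves our main result, the two bounds for the class of all functions. Its algorithm works for any nonnegative loss, and so covers several labels, regression and conditional entropy as well. Section 5 treats the other five classes.

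## 2. Definitions and preliminaries

### 2.1. Models and their errors

A *data set* is a pair $(S^+,S^-)$ of finite multisets of rational points of $\mathbb R^d$, which need not be disjoint. We write $N=|S^+|+|S^-|$ and $[n]=\{1,\dots,n\}$. A *cut point* $(j,\alpha)$ has an *indicator variable* that equals 1 at $u$ if and only if $u_j\ge\alpha$.

Let $G$ be a finite set of cut points. Its members on attribute $j$ divide $\mathbb R^d$ into *slabs* $\{u:\alpha\le u_j<\beta\}$, where infinite ends are allowed. A cut point $(j,\gamma)$ is *inside* this slab if $\alpha<\gamma<\beta$. A *cell* of $G$ is an intersection of $d$ slabs, one for each attribute.

We use the six classes of [3]:

- $\mathcal C_{\rm ALL}$, all Boolean functions;
- $\mathcal C_{\rm P}$, the positive (nondecreasing) functions;
- $\mathcal C_{\rm TH}$, the threshold functions;
- $\mathcal C_{\rm LINEAR}$ and $\mathcal C_{\rm QUAD}$, the functions having a disjunctive normal form with at most one, respectively two, literals per term;
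- $\mathcal C_{\rm HORN}$, the functions having such a form with at most one negated literal per term.

A *model on $G$ in $\mathcal C$* is a member of $\mathcal C$ applied to the indicator variables of $G$. We regard it as a function on $\mathbb R^d$. Its *error* is the number of observations it misclassifies. Let $\operatorname{err}(G)$ be the least error of a model on $G$, and put
$$e_k=\min\{\operatorname{err}(G): |G|\le k\}.$$
The class will be clear from the context.

Let $\Omega$ contain one cut point strictly between each two consecutive observed values of each attribute, so that $|\Omega|\le dN$. All six classes are closed under fixing variables, identifying variables and adding inessential variables. Hence $e_k$ is attained by a model $f^*$ on a set $G^*\subseteq\Omega$ with $|G^*|\le k$. We keep this notation throughout.

A *$(\rho,\varepsilon)$-algorithm* for a class and a dimension is a deterministic polynomial time algorithm for the following problem.

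**Input:** A data set and an integer $k\ge1$.
**Output:** At most $\rho k$ cut points, and the values at the observations of a model on them with error at most $(1+\varepsilon)e_k$.

A *weak* $(\rho,\varepsilon)$-algorithm only needs error at most $e_k+\varepsilon N$. All our lower bounds hold for weak algorithms. They extend to higher dimensions by adding constant attributes.

### 2.2. Weighted quantiles

**Lemma 1.** *Let the slabs of $H$ have nonnegative weights, with total at most $M$ for each attribute, and let $\tau>0$. One can find $H'\subseteq H$, with at most $2M/\tau$ cut points per attribute, such that every slab of $H'$ is either a slab of $H$ or a union of slabs of $H$ of total weight less than $\tau$.*

**Proof.** For one attribute, let $0=s_0\le s_1\le\cdots$ be the partial sums of the weights, from left to right. Mark the $i$th slab if $(s_{i-1},s_i]$ contains a multiple of $\tau$. At most $M/\tau$ slabs are marked, and we keep the cut points that bound them. A run of unmarked slabs corresponds to a half-open interval containing no multiple of $\tau$, so its weight is less than $\tau$. □

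### 2.3. Hard problems

In a regular graph, let $(x,y)$ be a uniformly random oriented edge. For a vertex set $A$ write
$$\mu(A)=\Pr[x\in A],\qquad \partial(A)=\Pr[x\in A,\ y\notin A].$$
For standard Gaussians $X,Y$ with correlation $r$, put $\Gamma_r(\mu)=\Pr[X\ge a,\,Y\ge a]$, where $\Pr[X\ge a]=\mu$.

The Small-Set Expansion Hypothesis is due to Raghavendra and Steurer [18]. By Raghavendra, Steurer and Tulsiani [19, Theorem 3.5] it implies the following statement; see [2, Conjecture 2.19] for this formulation.

**(SSE)** *For every positive integer $q$ and all $\eta,\gamma>0$, it is NP-hard to distinguish two cases for a regular graph:*

- *YES: some vertex set $A$ has $\mu(A)=1/q$ and $\partial(A)\le2\eta/q$;*
- *NO: every vertex set $A$ has $\partial(A)\ge\mu(A)-\Gamma_{1-\eta/2}(\mu(A))-\gamma$.*

A *$T$-CSP* over $[R]$ is a list of constraints. Each names $T$ distinct variables and a set of accepted tuples in $[R]^T$. Its *value* is the largest fraction of the constraints satisfied by one assignment.

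**Theorem 2** (Minzer and Zheng [15, Theorem 1.4]). *For every $T\ge2$, every $\beta>0$ and all sufficiently large $R$, it is NP-hard to distinguish $T$-CSPs over $[R]$ of value at least $1/2$ from those of value at most $R^{-(T-1-\beta)}$.*

## 3. One attribute at a time

In this section the class is $\mathcal C_{\rm ALL}$. The *parity block* at $v\in[n]^d$ consists of the $2^d$ points $v+\sigma/4$ with $\sigma\in\{-1,1\}^d$, labeled by the sign of $\sigma_1\cdots\sigma_d$. We say that $G$ *touches* $a\in[n]$ if it has a cut point, on any attribute, in $(a-\frac14,a+\frac14]$. Thus $G$ touches at most $|G|$ values.

**Lemma 3.** *Let the data set consist of the parity blocks at a nonempty multiset of tuples in $[n]^d$. For $A\subseteq[n]$, let $w(A)$ be the fraction of these tuples that lie in $A^d$.*

(i) *For every $A$, some set of at most $3d|A|$ cut points has error at most $(1-w(A))N/2$.*

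(ii) *If $A$ is the set of values touched by $G$, then $\operatorname{err}(G)\ge(1-w(A))N/2$.*

**Proof.** For (i), cut every attribute at $a-\frac12$, $a$ and $a+\frac12$ for all $a\in A$. A point of a block at a tuple in $A^d$ then shares its cell only with copies of itself. Classify these cells correctly and declare all other cells negative. Exactly half of every other block is misclassified.

For (ii), suppose that $v_j\notin A$. Changing $\sigma_j$ divides the block at $v$ into pairs that lie in a common cell and have opposite labels. Every model errs once on each pair. □

Call a deterministic rule for choosing cut points *univariate* if its output depends only on $k$ and on the $d$ labeled projections of the data to single attributes. Equal-width binning, equal-frequency binning and the entropy method of [10] are univariate.

**Theorem 4.** *Let $d\ge2$. Some univariate rule guarantees $\operatorname{err}(G)\le e_k+\varepsilon N$ with $|G|\le 2dk/\varepsilon$. Conversely, let $q\ge2$ be an integer with $\varepsilon<1/(2q)$, and let $k$ be a multiple of 6. Then every univariate rule with this error guarantee uses more than $(q-1)k/6$ cut points on some data set, whatever its running time.*

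**Proof.** Apply Lemma 1 to $\Omega$ with $\tau=\varepsilon N/k$, weighting each slab by its number of observations. Let $G$ be the result. Each member of $G^*\setminus G$ is inside a slab of $G$ that is not a slab of $\Omega$. Moving it to an end of that slab affects fewer than $\tau$ observations. This proves the first assertion.

For the second we may take $d=2$. Let $k=6s$ and $n=qs$. For each $A\subseteq[n]$ of size $s$, form a data set from

- the parity blocks at all tuples in $A^2$, and
- for each $a\notin A$, $s$ positive and $s$ negative copies of each of the points $(a-\frac14,a-\frac14)$ and $(a+\frac14,a+\frac14)$.

Then $N=4qs^2$, and the cut points in Lemma 3(i) give
$$e_k\le (N-4s^2)/2=N/2-N/(2q).$$

In both projections, each value $a\pm\frac14$ occurs $s$ times with each label. The rule therefore returns the same $G$ for every $A$. If $|G|\le n-s$, choose $A$ among the untouched values. All observations then fall into oppositely labeled pairs sharing a cell, so $\operatorname{err}(G)=N/2>e_k+\varepsilon N$. □

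## 4. Minimization of the error for arbitrary functions

### 4.1. Hardness result

**Theorem 5.** *Assume the Small-Set Expansion Hypothesis and P $\neq$ NP. There is an absolute constant $C$ such that, for every $d\ge2$ and every $\varepsilon>0$ sufficiently small in terms of $d$, the class $\mathcal C_{\rm ALL}$ has no weak $(\rho,\varepsilon)$-algorithm in dimension $d$ with*
$$\rho\le\frac{\varepsilon^{-(1-1/d)}}{\ln^{Cd}(1/\varepsilon)} .$$

We shall place parity blocks at tuples sampled from a random walk. Take an instance of (SSE) with vertex set $[n]$, with $q$ large, and with
$$L=\ln q,\qquad \eta=1/L,\qquad \gamma=q^{-5}.$$
Let $W$ be the transition matrix of the lazy walk, which stays in place with probability $1/2$ and otherwise follows a random edge. It is symmetric, with eigenvalues in $[0,1]$. Inner products and norms refer to the uniform probability measure. Put $t=\lceil12800\,L\ln(2L)\rceil$.

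The next lemma uses the spectral profile method of Goel, Montenegro and Tetali [12].

**Lemma 6.** *There is an absolute constant $K\ge1$ such that, for large $q$ and in the NO case, every $g:[n]\to[0,1]$ with mean $m$ satisfies*
$$\|W^tg\|^2\le K\max\{m,q^{-2}\}^2.$$

**Proof.** Let $X,Z$ be independent standard Gaussians. Fix $z_0\ge1$ such that $\Pr[X\ge\sqrt z]\ge4e^{-z}$ for all $z\ge z_0$. We first show that, for $z_0\le z\le2L$,
$$\partial(A)\ge\varphi\,\mu(A)-\gamma\quad\text{whenever }\mu(A)\le4e^{-z},\qquad\text{where }\varphi=\tfrac1{20}\sqrt{z/L}. \tag{1}$$

We may assume that $\mu=\mu(A)>0$. Define $a$ by $\Pr[X\ge a]=\mu$, so that $a\ge\sqrt z$. Write $Y=(1-\eta/2)X+\sigma Z$, where $\sigma=\sqrt{\eta-\eta^2/4}\ge\sqrt{\eta/2}$. Comparing densities gives $\Pr[X\ge a+\sigma]\le e^{-a\sigma}\mu$. If $a\le X<a+\sigma$ and $Z\le-1$, then $Y<a$. Since $\Pr[Z\le-1]>0.15$,
$$\mu-\Gamma_{1-\eta/2}(\mu)\ge0.15\,\bigl(1-e^{-\sqrt{z/(2L)}}\bigr)\mu\ge\varphi\mu .$$
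The last step uses $1-e^{-s}\ge s/2$ on $[0,1]$. This proves (1).

By increasing $g$ pointwise we may assume that $m\ge q^{-2}$. Put
$$z=z(g)=\ln\bigl(\|g\|^2/m^2\bigr)\in[0,2L],$$
and suppose that $z\ge z_0$. Let $\theta=\|g\|^2/(4m)$ and $h=\max\{g-\theta,0\}$. The support of $h$ has measure at most $m/\theta=4e^{-z}$. Also $h^2\ge g^2-2\theta g$, so $\|h\|^2\ge\|g\|^2/2\ge q^{-4}/2$.

Write $D(g)=\mathbb E(g(x)-g(y))^2$, the expectation being over a random edge. By the Cauchy–Schwarz inequality and (1), for large $q$,
$$\sqrt{D(h)}\,\|h\|\ \ge\ \tfrac12\mathbb E\,|h(x)^2-h(y)^2|=\int_0^1\partial(\{h^2>s\})\,ds\ \ge\ \varphi\|h\|^2-\gamma\ \ge\ \tfrac12\varphi\|h\|^2 .$$
Hence $D(g)\ge D(h)\ge\varphi^2\|g\|^2/8$, and
$$\|Wg\|^2\le\langle g,Wg\rangle=\|g\|^2-D(g)/4\le(1-\varphi^2/32)\|g\|^2 .$$

The matrix $W$ preserves the mean and the range $[0,1]$. We have therefore shown that
$$z(Wg)\le\Bigl(1-\frac1{12800L}\Bigr)z(g)\quad\text{whenever }z(g)\ge z_0.$$
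In all cases $z(Wg)\le z(g)$. The choice of $t$ now gives $z(W^tg)\le z_0$, and we take $K=e^{z_0}$. □

**Proof of Theorem 5.** Start the lazy walk at a uniformly random vertex and record its positions at the times $0,2t,\dots,2t(d-1)$. If the graph has degree $\Delta$, each step is given by one of $2\Delta$ equally likely choices. Listing all starting vertices and all sequences of choices produces a multiset of tuples in $[n]^d$. Its size is polynomial, because $q$ and $d$ are constants. Form the data set of Lemma 3 and put $k=3dn/q$.

In the YES case, let $A$ be the promised set, and let $W_A$ be the principal submatrix of $W$ on $A$. This submatrix is positive semidefinite, and $\langle 1_A,W_A1_A\rangle\ge(1-\eta)/q$. Jensen's inequality, applied to its spectral decomposition, gives
$$w(A)\ge\langle1_A,W_A^{2t(d-1)}1_A\rangle\ge\frac{(1-\eta)^{2t(d-1)}}q\ge w_0:=\frac1{qL^{C_1d}}$$
for an absolute constant $C_1$. By Lemma 3(i),
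$$e_k\le(1-w_0)N/2. \tag{2}$$

In the NO case, put $\mu_0=(w_0/2)^{1/d}/K$. For large $q$ we have $q^{-2}\le\mu_0^d\le1$. Let $\mu(A)\le\mu_0$, and define $g_1=1_A$ and $g_{j+1}=1_A\cdot W^{2t}g_j$. Then $w(A)=\mathbb Eg_d$. By Lemma 6,
$$\mathbb Eg_{j+1}=\langle W^t1_A,W^tg_j\rangle\le K\mu_0\max\{\mathbb Eg_j,q^{-2}\}.$$
Induction gives $\mathbb Eg_j\le K^{j-1}\mu_0^j$ for $j\le d$, so $w(A)\le w_0/2$. By Lemma 3(ii),
$$\operatorname{err}(G)\ge(1-w_0/2)N/2\quad\text{whenever }|G|\le\mu_0n. \tag{3}$$

The bounds (2) and (3) differ by $w_0N/4$. A weak $(\rho,\varepsilon)$-algorithm therefore distinguishes the two cases if $\varepsilon\le w_0/5$ and $\rho\le\mu_0q/(3d)$.

Given a small $\varepsilon$, choose the largest $q$ for which $w_0\ge5\varepsilon$. Then $w_0\le10\varepsilon$, $L\le\ln(1/\varepsilon)$ and $\mu_0\ge\varepsilon^{1/d}/K$. Consequently
$$\frac{\mu_0q}{3d}\ge\frac{\varepsilon^{-(1-1/d)}}{30dK\ln^{C_1d}(1/\varepsilon)},$$
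and the theorem follows with $C=C_1+1$. □

### 4.2. An algorithm with the matching exponent

We work in a more general setting. Each observation $u$ has a nonnegative *loss* $\ell_u(a)$ for every possible *decision* $a$. A model on $G$ assigns a decision to each cell of $G$, and its error is the total loss. For a region $Q$, let $\ell(f,Q)$ be the loss of the model $f$ on the observations in $Q$, and let
$$c(Q)=\min_a\sum_{u\in Q}\ell_u(a).$$
We assume that this minimum is finite and attained. Then $\operatorname{err}(G)$ is the sum of $c(Q)$ over the cells of $G$.

The 0–1 loss gives $\mathcal C_{\rm ALL}$. The squared loss gives regression. The logarithmic loss gives $N$ times the empirical conditional entropy of the label, given the cell.

For a general loss, "polynomial time" means polynomially many arithmetic operations and evaluations of $\ell$, $c$ and a minimizer. For the 0–1 loss all numbers below have polynomial length, so it has its usual meaning. Only cells that contain observations are ever processed.

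**Theorem 7.** *Let $d\ge2$ and $0<\varepsilon\le1$. For any nonnegative loss as above, one can find in polynomial time a set $G$ with*
$$\operatorname{err}(G)\le(1+\varepsilon)e_k\quad\text{and}\quad|G|=O\bigl(dk\,\varepsilon^{-(1-1/d)}\bigr).$$
*The implied constant is absolute.*

We start from a solution with a constant factor guarantee. It is found by iterative reweighting, a technique used for set covering in [5] and for array partitioning in [16]. We include positive functions for later use.

**Lemma 8.** *For any nonnegative loss as above, and also for the class $\mathcal C_{\rm P}$, one can find in polynomial time a set $G\subseteq\Omega$ with $|G|\le4dk$ and $\operatorname{err}(G)\le2e_k$, together with an optimal model on $G$.*

**Proof.** We may assume that $k<|\Omega|$. For any $G\subseteq\Omega$ we first construct sets $X_i\subseteq\Omega$ and numbers $y_i\ge0$, with $\sum_iy_i=\operatorname{err}(G)$, such that

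(a) for each attribute, the members of $X_i$ on that attribute are inside a single slab of $G$;

(b) the numbers $y_i$ with $X_i\cap G^*=\emptyset$ sum to at most $e_k$.

For a general loss, take one index for each cell $Q$ of $G$. Let $y_Q=c(Q)$, and let $X_Q$ consist of the members of $\Omega$ inside the $d$ slabs defining $Q$. If $X_Q\cap G^*=\emptyset$, then $f^*$ is constant on $Q$ and loses at least $c(Q)$ there. This gives (b).

For $\mathcal C_{\rm P}$, let $X_{uv}=\{(j,\alpha)\in\Omega:v_j<\alpha\le u_j\}$ for $u\in S^+$ and $v\in S^-$. Join $u$ and $v$ if $X_{uv}\cap G=\emptyset$. A set of observations can be classified correctly by a positive model on $G$ if and only if it contains no joined pair [3, Lemma 2]. Optimal models therefore correspond to minimum vertex covers of this bipartite graph, and by König's theorem $\operatorname{err}(G)$ is the size of a maximum matching. Take the sets $X_{uv}$ of such a matching, each with $y_{uv}=1$. Property (a) holds because $X_{uv}$ misses $G$. If $X_{uv}$ also misses $G^*$, then $f^*$ errs on $u$ or on $v$, which gives (b).

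Now give each $p\in\Omega$ the weight $w_p=1$, and repeat the following round. Let $\tau=w(\Omega)/(4dk)$. Scan each attribute from left to right, and put into $G$ every cut point at which the accumulated weight reaches a new positive multiple of $\tau$. Then $|G|\le4dk$, and the weight inside each slab of $G$ is less than $\tau$. By (a), $w(X_i)\le w(\Omega)/(4k)$ for all $i$. Stop if $\operatorname{err}(G)=0$. Otherwise multiply each $w_p$ by $1+\lambda_p$, where
$$\lambda_p=\frac1{\operatorname{err}(G)}\sum_{i:\,p\in X_i}y_i\in[0,1].$$

One round multiplies $w(\Omega)$ by at most $1+1/(4k)$. If $\operatorname{err}(G)>2e_k$, then (b) gives $\sum_{p\in G^*}\lambda_p>1/2$. Since $1+\lambda\ge2^\lambda$ on $[0,1]$, the product of the weights on $G^*$ then grows by a factor at least $\sqrt2$. If this happens in each of the first $r$ rounds, then
$$2^{r/2}\le w(\Omega)^k\le|\Omega|^ke^{r/4},$$
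so $r\le11k\ln|\Omega|$. We run $\lfloor11k\ln|\Omega|\rfloor+1$ rounds and return the best set found. □

The next lemma is the main step. Take quantiles of the current error, with about $k/\delta$ slabs per attribute. If this grid removes a constant fraction of the error, then keeping about a fraction $\delta^{1/d}$ of the slabs of each attribute still removes a fraction $\delta$. If it removes little, then only that small amount matters for the comparison with $f^*$. We may then take quantiles of this amount, which gives a coarser grid, and try again.

**Lemma 9.** *Let $d\ge2$, $G\subseteq\Omega$, $E=\operatorname{err}(G)>0$ and $0<\delta<1/2$. In polynomial time one can either*

(i) *conclude correctly that $e_k\ge(1-2\delta)E$, or*

(ii) *add to $G$ at most $34dk\,\delta^{-(1-1/d)}$ members of $\Omega$ so that the error becomes at most $(1-\delta)E$.*

**Proof.** Let $f$ be an optimal model on $G$. For $H\subseteq\Omega$ and a cell $Q$ of $G\cup H$, define the *regret*
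$$r(Q)=\ell(f,Q)-c(Q).$$
It is nonnegative because $f$ is constant on $Q$. The regrets sum to
$$M(H)=E-\operatorname{err}(G\cup H).$$
Weight each slab of $H$ by the total regret of the cells of $G\cup H$ that it contains.

Put $H_0=\Omega$. Obtain $H_{i+1}\subseteq H_i$ from Lemma 1, using the weights just defined for $H_i$ and
$$\tau_i=\frac{\delta E}{2^{i+1}k}.$$
We claim that, for all $i$,
$$\operatorname{err}(G\cup H_i)\le e_k+\delta E. \tag{4}$$

Let $B_i$ be the union of the slabs of $H_i$ that have a member of $G^*$ inside. There are at most $k$ such slabs, and $\emptyset=B_0\subseteq B_1\subseteq\cdots$. Let $f_i$ equal $f$ on $B_i$ and $f^*$ elsewhere. The model $f^*$ is constant on every cell of $G\cup H_i$ outside $B_i$, so $f_i$ is a model on $G\cup H_i$. Moreover $f_0=f^*$.

The models $f_i$ and $f_{i+1}$ differ only on cells $Q$ of $G\cup H_i$ contained in $B_{i+1}\setminus B_i$. On such a cell $f^*$ is constant, so the loss increases by
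$$\ell(f,Q)-\ell(f^*,Q)\le r(Q).$$
The cell lies in one of the slabs forming $B_{i+1}$. That slab is not a slab of $H_i$, since otherwise it would be part of $B_i$. By Lemma 1, the cells of $G\cup H_i$ in it have total regret less than $\tau_i$. The error therefore increases by at most $k\tau_i$, and summing over $i$ proves (4).

Write $M_i=M(H_i)$. Stop at the first $i\ge0$ for which
$$M_{i+1}<\delta E\qquad\text{or}\qquad M_{i+1}>4^{-(i+1)}E .$$
This happens at the latest when $4^{-(i+1)}<\delta$. At this index $M_i\le4^{-i}E$, either because $i=0$ or because we did not stop earlier.

If $M_{i+1}<\delta E$, then (4) gives $E<e_k+2\delta E$, and we conclude (i).

Otherwise $M=M_{i+1}$ satisfies both $M\ge\delta E$ and $M>4^{-(i+1)}E$. On each attribute, $H_{i+1}$ has at most
$$2M_i/\tau_i\le4k\,2^{-i}/\delta$$
cut points. Let $b=\lfloor(M/(\delta E))^{1/d}\rfloor\ge1$. Since $d\ge2$,
$$b\ge\tfrac12\bigl(4^{-(i+1)}/\delta\bigr)^{1/d}\ge2^{-(i+2)}\delta^{-1/d}.$$

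Number the slabs of $H_{i+1}$ consecutively on each attribute. Divide the cells of $G\cup H_{i+1}$ into $b^d$ groups according to the residues modulo $b$ of their $d$ slab numbers. Some group has total regret at least $M/b^d\ge\delta E$. On each attribute, the number of slabs with the residue of this group is at most
$$\frac{4k\,2^{-i}}{\delta b}+1\le17k\,\delta^{-(1-1/d)}.$$
Add to $G$ the cut points bounding these slabs. Every cell of the group is a cell of the enlarged set. Taking the best decision on these cells, and following $f$ elsewhere, reduces the error by at least $\delta E$. This is (ii). □

**Proof of Theorem 7.** Begin with the set given by Lemma 8. Run one phase for each $\delta=\frac18,\frac1{16},\dots$, ending with the first $\delta\le\varepsilon/4$. A phase applies Lemma 9 to the current set until outcome (i) occurs or outcome (ii) has occurred six times. If the error ever becomes zero, we stop altogether.

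Let $E$ denote the current error. We claim that $e_k\ge(1-4\delta)E$ at the start of a phase, and $e_k\ge(1-2\delta)E$ at its end. The first inequality holds initially by Lemma 8, and later by the second inequality for the preceding phase. The second is immediate after outcome (i). After six improvements the error has been multiplied by at most
$$(1-\delta)^6\le1-6\delta+15\delta^2\le1-4\delta,$$
so it is at most $e_k$. This proves the claim.

The final error is at most $e_k/(1-\varepsilon/2)\le(1+\varepsilon)e_k$. The last $\delta$ is at least $\varepsilon/8$, and the numbers $\delta^{-(1-1/d)}$ grow geometrically with ratio at least $\sqrt2$. Hence
$$|G|\le4dk+\frac{204\,dk\,(8/\varepsilon)^{1-1/d}}{1-2^{-1/2}}. \qquad □$$

## 5. Special classes of functions

### 5.1. Polynomial time algorithms

The exact cases follow by standard arguments, which we include to complete Table 2.

**Theorem 10.** *There is a $(1,0)$-algorithm for $\mathcal C_{\rm LINEAR}$ in every fixed dimension, for $\mathcal C_{\rm P}$ when $d\le2$, and for all six classes when $d=1$.*

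**Proof.** A linear model is a union of half-spaces. At most two of them per attribute are needed, so all such models can be enumerated.

The true region of a positive model in the plane is a union of quadrants $\{u_1\ge a_i,\ u_2\ge b_i\}$ with $a_1<\dots<a_s$ and $b_1>\dots>b_s$, where $a_1$ and $b_s$ may be $-\infty$. The cut points it needs are the finite $a_i$ and $b_i$. Its error in the strip $a_i\le u_1<a_{i+1}$ depends only on $a_i$, $a_{i+1}$ and $b_i$. An optimum is found by dynamic programming over the current corner and the number of cut points used.

For $d=1$, the slab $[\alpha,\beta)$ has indicator $x_\alpha\bar x_\beta=x_\alpha-x_\beta$. Every union of slabs is therefore expressible in each of $\mathcal C_{\rm HORN}$, $\mathcal C_{\rm QUAD}$ and $\mathcal C_{\rm TH}$. The error is a sum over slabs, and dynamic programming applies again. □

**Theorem 11.** *For every $d$ and $0<\varepsilon\le1$, the class $\mathcal C_{\rm P}$ has an $(8d/\varepsilon,\varepsilon)$-algorithm.*

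**Proof.** Take $G$ and an optimal positive model $f$ on $G$ from Lemma 8. Its error satisfies $E\le2e_k$, and we may assume that $E>0$. Weight each slab of $\Omega$ by the number of errors of $f$ in it. Lemma 1 with $\tau=\varepsilon E/(2k)$ gives a set $H$ with $|H|\le4dk/\varepsilon$.

Move each member of $G^*\setminus H$ to the upper end of the slab of $H$ that it is inside. This turns $f^*$ into a positive model $f^-\le f^*$ on $H$. Moving to the lower ends gives a positive model $f^+\ge f^*$. These two models differ only within at most $k$ slabs, each containing fewer than $\tau$ errors of $f$.

The model $f^-\vee(f\wedge f^+)$ on $G\cup H$ is positive. It agrees with $f^*$ where $f^-=f^+$, and with $f$ elsewhere. Its error is thus at most $e_k+k\tau\le(1+\varepsilon)e_k$. We return an optimal positive model on $G\cup H$, computed as in Lemma 8. □

### 5.2. NP-hard cases

Lemma 9 corrects a model on selected cells and leaves it unchanged elsewhere. A positive model cannot in general be corrected in this way, and the next theorem shows that the resulting loss in the exponent is unavoidable.

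**Theorem 12.** *Assume P $\ne$ NP, and let $d\ge3$ and $\theta<1$. For all sufficiently small $\varepsilon>0$, the class $\mathcal C_{\rm P}$ has no weak $(\varepsilon^{-\theta},\varepsilon)$-algorithm in dimension $d$.*

The *gain* of a region is the number of positive observations in it minus the number of negative ones. The gain of a model is the gain of its true region, so its error equals $|S^+|$ minus its gain.

We first encode a single constraint in the plane. Consider a $T$-CSP over $[R]$ with variables $1,\dots,n$ and $T\ge2$. Put
$$p(i,a)=(i-1)R+a,\qquad X=nR+2,\qquad Y=TR^T .$$
Let a constraint have variables $i_1<\dots<i_T$ and accepted tuples $a^1,\dots,a^h$. For $b\in[h]$ and $j\in[T]$, put $p_{bj}=p(i_j,a^b_j)$ and $y_{bj}=bT-j$. The *$b$th band* consists of

- for each $j$, a *pair* made of a negative point $(p_{bj}-\frac14,y_{bj})$ and a positive point $(p_{bj}+\frac14,y_{bj})$;
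- $T-1$ positive copies of the *lower guard* $(0,y_{bT})$;
- $T-1$ negative copies of the *upper guard* $(X-1,y_{b1})$.

The *gadget* of the constraint is the union of its bands. It lies in $[0,X)\times[0,Y)$. A region *splits* a pair if it contains the positive point but not the negative one.

**Lemma 13.** (i) *An upward closed region $U\subseteq\mathbb R^2$ has gain at most 1 on the gadget. If the gain is 1, then $U$ splits all $T$ pairs of some band.*

(ii) *For each $b$, gain 1 is attained by the union of the upward quadrants with corners $(p_{bj},y_{bj})$, $j\in[T]$, together with the one with corner $(0,bT)$ if $b<h$.*

**Proof.** A band has equally many positive and negative points. If $U$ contains the lower guard, it contains the whole band. If it misses the upper guard, it misses the whole band. In both cases the band contributes 0. Otherwise the band contributes the number of split pairs minus $T-1$. This is at most 1, with equality only if all its pairs are split.

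Suppose that all pairs of two bands $b<b'$ are split. Since $i_1<i_T$, the last negative point of the pairs of band $b'$ dominates the first positive point of the pairs of band $b$. The latter is in $U$ and the former is not, a contradiction. This proves (i).

The region in (ii) contains all higher bands and misses all lower ones. In band $b$ it contains the upper guard and misses the lower one. It splits every pair of that band, because $p_{bj}$ increases with $j$ while $y_{bj}$ decreases. □

**Proof of Theorem 12.** Choose $T\ge3$ such that $(1-2/T)/(1+1/T)>\theta$. Take an instance from Theorem 2 with $\beta=1/T$, and write $s=R^{-(T-1-1/T)}$. Let it have $n$ variables and $m$ constraints. We may make two assumptions.

First, *every variable occurs in at most $2Tm/n$ constraints.* To arrange this, delete unused variables, and replace a variable occurring $D$ times by $2^{\lceil\log_2D\rceil}$ copies. Let $J$ be the largest number of copies. Replace each constraint by $J^T$ constraints that use all combinations of copies of its variables equally often. The value does not decrease, since copies may be given equal letters. It does not increase, since we may read the letter of each variable from an independent random copy. There are now fewer than $2Tm$ variables and exactly $mJ^T$ constraints, and each variable occurs in at most $J^T$ of them. This gives the required bound for the new instance.

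Second, *a constraint accepts on average at most $R^{1+1/T}$ tuples.* Otherwise a random assignment shows that the value exceeds $s$, and the instance is decided.

Number the constraints $c=0,\dots,m-1$, and let $B=mY$. For each $r=0,\dots,B-1$ and each $c$, place a translate of the gadget of constraint $c$ in the rectangle
$$\Pi_{rc}=[rX,(r+1)X)\times[cY,(c+1)Y)\times\{-r-c\}\subseteq\mathbb R^3 .$$
If a point of $\Pi_{rc}$ is dominated by a point of $\Pi_{r'c'}$, then $r\le r'$, $c\le c'$ and $r+c\ge r'+c'$. Hence points of different rectangles are incomparable. The number of observations satisfies
$$N\le4T\,BmR^{1+1/T}. \tag{5}$$
Put $k=5Bn$.

Suppose that an assignment $(a_1,\dots,a_n)$ satisfies at least half of the constraints. Cut the first attribute at all values $rX$ and $rX+p(i,a_i)$. Cut the second at $0,\dots,mY-1$, and the third at its $B+m-1$ levels. This uses at most $Bn+4B\le k$ cut points.

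In every gadget of a satisfied constraint, take the corners given by Lemma 13(ii) for the tuple used by the assignment. The union of the upward octants with these corners is the true region of a positive model on the chosen cut points. Each octant meets only its own rectangle, so the gain is at least $Bm/2$.

Suppose now that the value is at most $s$. Consider a positive model on at most $\rho k$ cut points, where
$$\rho=\frac{R^{1-2/T}}{240T}.$$
For each $r$ and $i$, let the *list* $\Lambda_r(i)$ consist of the letters $a$ for which the first attribute has a cut point in
$$\bigl(rX+p(i,a)-\tfrac14,\ rX+p(i,a)+\tfrac14\bigr].$$
The lists have total length at most $5\rho Bn$. The two points of a pair differ only in their first coordinate. By Lemma 13(i), the gadget in $\Pi_{rc}$ can therefore have positive gain only if some accepted tuple of constraint $c$ can be chosen from the lists $\Lambda_r(i)$.

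Call a list *long* if it has more than $80\rho T$ letters. There are at most $Bn/(16T)$ long lists. By the first assumption, they are involved in at most $Bm/8$ gadgets.

Fix $r$, and choose a letter independently and uniformly from each nonempty list $\Lambda_r(i)$. Assign the remaining variables arbitrarily. If the gadget in $\Pi_{rc}$ has positive gain and involves no long list, then constraint $c$ is satisfied with probability at least $(80\rho T)^{-T}$. The number of such $c$ is thus at most
$$(80\rho T)^Tsm=3^{-T}R^{T-2}sm\le m/8 .$$
Each gadget contributes at most 1, so the total gain is at most $Bm/4$.

Let $\varepsilon\le1/(20TR^{1+1/T})$. Then $\varepsilon N\le Bm/5$ by (5), and a weak $(\rho,\varepsilon)$-algorithm distinguishes the two cases. Given a small $\varepsilon$, take the largest $R$ satisfying this inequality. Then $R=\Theta(\varepsilon^{-1/(1+1/T)})$, and the choice of $T$ gives $\rho\ge\varepsilon^{-\theta}$ once $\varepsilon$ is small enough. □

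For the three remaining classes, error minimization is known to be NP-hard on binary data with many attributes [4]. Two numerical attributes are already enough to make it hard to approximate.

**Theorem 14.** *There is an $\varepsilon_0>0$ with the following property. Let $d\ge2$, and let the class be $\mathcal C_{\rm TH}$, $\mathcal C_{\rm HORN}$ or $\mathcal C_{\rm QUAD}$. Unless P = NP, no polynomial time algorithm always finds a model with error at most $e_k+\varepsilon_0N$, however many cut points it uses.*

**Proof.** The size of a maximum acyclic subgraph and the size of a maximum directed cut are both NP-hard to approximate within some constant factor [1,17]. In a loopless digraph with $m$ arcs, both are at least $m/4$. It therefore suffices to construct data sets with $N\le15m$ whose maximum gain, over all models in the class, equals one of these quantities. We then take $k=|\Omega|$.

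Let the vertices be $1,\dots,n$ and the arcs $1,\dots,m$. For an arc $a$ from $i$ to $j$, create a positive point $(i,a)$ and a negative point $(j,a)$.

On these data, the threshold models are exactly the conditions $\phi(u_1)+\psi(u_2)\ge0$ with arbitrary real functions $\phi$ and $\psi$. For fixed $\phi$, the best choice of $\psi(a)$ gives row $a$ gain 1 if $\phi(i)>\phi(j)$, and gain 0 otherwise. The maximum gain is thus the size of a maximum acyclic subgraph.

For the other two classes, add for each arc $a$ from $i$ to $j$ the positive points $(i,0)$ and $(0,a)$, and the negative points $(i,m+1)$ and $(n+1,a)$. Also add $3m$ negative copies of each of the corners $(0,0)$, $(n+1,0)$ and $(0,m+1)$. Now $|S^+|=3m$ and $N=15m$.

Given a vertex set $A$, take narrow strips around the columns $i\in A$ and around the rows of all arcs that do not leave $A$. Their union is both a Horn and a quadratic model. Its gain is the number of arcs leaving $A$.

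Conversely, let $f$ be a Horn or quadratic model with positive gain. It is false at the three corners. In the quadratic case, a term with two negated literals is false at $(0,0)$, hence on the whole nonnegative quadrant, and may be deleted. We may therefore assume that $f$ is Horn. Its false points are then closed under coordinatewise minimum, so for $0\le i\le n+1$ and $0\le a\le m+1$,
$$\max\{f(i,0),f(0,a)\}\le f(i,a)\le\max\{f(i,m+1),f(n+1,a)\}.$$

Write $b_i=f(i,0)$, $t_i=f(i,m+1)$, $b'_a=f(0,a)$ and $t'_a=f(n+1,a)$. The first inequality gives $t_i\ge b_i$ and $t'_a\ge b'_a$. The six points of an arc $a$ from $i$ to $j$ contribute
$$f(i,a)-f(j,a)-(t_i-b_i)-(t'_a-b'_a)\le\max\{b_i,b'_a\}-\max\{b_j,b'_a\}\le b_i(1-b_j).$$
The gain of $f$ is therefore at most the number of arcs leaving $\{i\in[n]:b_i=1\}$. Hence the maximum gain equals the size of a maximum directed cut. □
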